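# Detection of rare and common curved segments from multiple looks

Claude

*Autonomous unpublished manuscript*

## Summary

Pooling $N$ noisy samples can reveal an aligned segment that is too faint to be seen in any one of them. We ask what happens when the samples are $m\times m$ images and the segment may bend. In our Gaussian model, an unknown curve of slope at most one is carried by an unknown proportion of the images. When the expected number of carriers grows and the signal per pixel does not exceed the noise, we determine the detection threshold up to logarithmic factors. For a range of carrier proportions we also find its exact constant. An adaptive scan attains these thresholds, but takes exponential time. If the partite hypergraph planted clique conjecture holds, and $m$ and the carrier proportion are powers of $N$, then no polynomial-time test improves by any power of $N$ on testing the pixels one at a time. For rare curves in this setting, pooling gives a polynomial gain that no efficient test can realize. The reduction encodes a hidden clique as a multiscale curve.

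*Some key words:* Computational lower bound; Detection boundary; Information pooling; Planted clique; Sparse mixture.

## 1. Introduction

Jeng et al. (2013) studied segments shared by a proportion $\pi$ of $N$ sequences, calling a segment rare if $\pi\le N^{-1/2}$ and common otherwise. Building on Cai et al. (2011), they gave detection boundaries for both cases and proposed a scan that does not require $\pi$. They also suggested pooling multiple looks at an image to find linear objects. Straight objects are polynomially many, so they can be scanned like intervals. Roads, vessels and cracks bend, and the candidates are then exponentially many and overlap heavily. How much of the benefit of pooling survives, and can it be obtained in polynomial time?

Earlier work treats parts of this problem. For one look, Arias-Castro et al. (2008) and Chatterjee & Zeitouni (2018) showed that the critical amplitude of a directed planar path of length $m$ lies between two negative powers of $\log m$. Chan & Walther (2015) found the multisample boundary for intervals in exponentially long sequences. Their lower bound uses exponentially many disjoint candidates, whereas an $m\times m$ image holds at most $m$ disjoint crossing curves. Computational barriers are known for sparse principal components and submatrices with unrestricted support (Berthet & Rigollet, 2013; Ma & Wu, 2015; Ding et al., 2024). Asteris et al. (2015) introduced principal components supported on paths, and Wang et al. (2024) gave a hardness reduction for graphs whose consecutive layers are completely connected. A planar curve has only three choices at each step, so those reductions do not apply to it.

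In this paper we find both the statistical and the computational threshold. Let the amplitude of a carrier be $N(\mu,\tau^2)$, and put

$$
\nu=\mu^2+\tau^2,\qquad S(k)=N\pi^2\mu^2+\nu\min\{N\pi,\;k+\pi(Nk)^{1/2}\}. \tag{1}
$$

Suppose that $\nu\le1$ and $N\pi\to\infty$. Up to logarithmic factors, detection is possible exactly when $S(m)$ is large. A scan over pieces of length at most $L$, with cost exponential in $L$, succeeds when $S(L)$ is large. When $m$ and $\pi$ are powers of $N$ and $S(1)$ is polynomially small, a consistent polynomial-time test would refute the partite hypergraph planted clique conjecture.

For a rare curve, $S(m)\asymp\nu\min(N\pi,m)$ and $S(1)\asymp\nu$. Unrestricted tests therefore reach $\nu\approx1/\min(N\pi,m)$. Under the conjecture, efficient tests need $\nu\ge N^{-o(1)}$, which is within a subpolynomial factor of the level at which the curve shows in single pixels of single looks.

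## 2. Statistical model and method

### 2·1. Statistical model for multiple looks

Let $\Gamma$ be the set of maps $\gamma$ from $\{1,\ldots,m\}$ to itself with $|\gamma(t+1)-\gamma(t)|\le1$. In look $i=1,\ldots,N$ we observe

$$
X_i(t,y)=A_i1_{\{y=\gamma(t)\}}+Z_i(t,y)\qquad(t,y=1,\ldots,m), \tag{2}
$$

where the $Z_i(t,y)$ are standard normal,

$$
A_i\sim(1-\pi)\delta_0+\pi N(\mu,\tau^2), \tag{3}
$$

and all these variables are independent. We test $H_0$, that the data are pure noise, against $H_1$, that (2)–(3) hold for some $\gamma\in\Gamma$. The risk of a test is its Type I error plus its largest Type II error over $\Gamma$. A test is consistent if its risk tends to zero.

All parameters may depend on $N$. We assume throughout that

$$
m\to\infty,\qquad N\pi\to\infty,\qquad 0<\nu\le1. \tag{4}
$$

Some results use the calibration

$$
\pi=N^{-\beta},\qquad m=\lfloor N^{\zeta}\rfloor, \tag{5}
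$$

with fixed $0\le\beta<1$ and $\zeta>0$. We write $\lambda=\log(Nm)$, and $\phi$ and $\bar\Phi$ for the standard normal density and survival function. Positive constants $c$ and $C$ may change between occurrences.

### 2·2. A proportion adaptive scan for curves

A piece of length $k$ is the restriction of a curve in $\Gamma$ to $k$ consecutive columns. Fix a maximum length $1\le L\le m$.

*Step* 1. For each piece $J$ of length $k\le L$, compute $X_{J,i}=k^{-1/2}\sum_{(t,y)\in J}X_i(t,y)$.

*Step* 2. Sort the values $\bar\Phi(X_{J,i})$ as $p_{(1)}\le\cdots\le p_{(N)}$ and let
$$U^+(J)=\max_{1\le i\le N}\{i^{1/2}-(Np_{(i)})^{1/2}\}.$$
Define $U^-(J)$ in the same way from the $-X_{J,i}$.

*Step* 3. Reject $H_0$ if $\max\{U^+(J),U^-(J)\}>(2k+3\lambda)^{1/2}$ for some piece $J$, where $k$ is its length.

The statistic is a variance-stabilized relative of higher criticism, close to the Hellinger statistic of Jager & Wellner (2007). The scan does not use $\pi$, $\mu$ or $\tau$, and takes $O\{3^Lm^2N(L+\log N)\}$ operations. For $L=1$ it pools the looks at each pixel and ignores the continuity of the curve.

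## 3. Detection boundaries

### 3·1. Detection power and lower bounds

**Theorem 1.** *Assume* (2)–(4). *The scan has Type I error at most $2/(N^2m)$. It is consistent if $S(L)/\log(Nm)\to\infty$.*

The lower bounds use a prior on $\Gamma$ constructed in Lemma A1. Subscripts $0$ and $1$ on moments refer to $H_0$ and to $H_1$ with this prior.

**Theorem 2.** *Assume* (2)–(4).

(a) *If $S(m)\log^2m\to0$, the smallest risk over all tests tends to one.*

(b) *If $1\le D\le m$ and $S(D)\log^2m\to0$, then, uniformly over polynomials $f$ of degree at most $D$ in the data,*
$$|E_1f-E_0f|=o\{(\mathrm{var}_0f)^{1/2}+(\mathrm{var}_1f)^{1/2}\}.$$

By part (a), the scan with $L=m$ is optimal up to logarithmic factors, for rare and common curves alike. Polynomials of degree $D$ are a customary proxy for algorithms whose running time is roughly exponential in $D$ (Kunisky et al., 2019). Part (b) is therefore evidence, though not proof, that the scan also trades time for power optimally at intermediate $L$.

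### 3·2. The exact boundary

The next bound does not require (3), or even independent amplitudes.

**Proposition 1.** *In* (2), *let $A=(A_1,\ldots,A_N)$ have any law and be independent of the noise. Let $\mathcal K$ be the Kullback–Leibler divergence of the law of $m^{1/2}A+Z$ from that of $Z$, where $Z\sim N(0,I_N)$ is independent of $A$. If $m\to\infty$ and $\mathcal K\log^2m/m\to0$, the smallest risk tends to one.*

Thus a detectable curve must supply about one unit of information per pixel of its length. Under (3), this effectively divides the number of looks by $m$. For $1/2<\beta<1$, write the boundary of Cai et al. (2011) and Jeng et al. (2013) as

$$
\rho(\beta,\tau_0)=\begin{cases}(1-\tau_0^2)(\beta-1/2),&\beta<(3-\tau_0^2)/4,\\ \big[1-\{(1+\tau_0^2)(1-\beta)\}^{1/2}\big]_+^2,&\text{otherwise}.\end{cases}
$$

**Theorem 3.** *Assume* (2), (3) *and* (5), *with $0<\zeta<1$ and $(1-\zeta)/2<\beta<1-\zeta$. Let $m\mu^2=2r\log N$ and $m\tau^2=\tau_0^2$ for fixed $r>0$ and $\tau_0\ge0$, and put*
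$$r^*=(1-\zeta)\,\rho\{\beta/(1-\zeta),\tau_0\}.$$
*If $r>r^*$, the scan with $L=m$ is consistent. If $r<r^*$, the smallest risk tends to one.*

The constant $r^*$ is the one that Chan & Walther (2015) obtained for about $e^m$ disjoint intervals. Overlapping curves in only $m^2$ pixels thus exact the same price as exponentially many independent candidates.

### 3·3. The boundary for polynomial-time tests

Take $h$ known disjoint parts, each of $w$ vertices. In the null model, each set of $s$ vertices is a hyperedge independently with probability $1/2$. In the planted model, one vertex is also chosen uniformly from each part, and every set of $s$ chosen vertices is made a hyperedge. The following is a weak form of the partite hypergraph planted clique conjecture of Brennan & Bresler (2020).

**Conjecture 1.** *For fixed $s\ge3$ and $\epsilon>0$, and $h\le w^{1-\epsilon}$, no polynomial-time algorithm distinguishes these models with error probabilities tending to zero as $w\to\infty$.*

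Algorithms here and below are randomized, may be given the model parameters, and may use real arithmetic and normal variates at unit cost.

**Theorem 4.** *Assume* (2)–(5) *and fix $\delta>0$. If $S(1)\ge N^{\delta}$, the scan with $L=1$ is consistent and runs in polynomial time. If $S(1)\le N^{-\delta}$ and Conjecture 1 holds, no polynomial-time test is consistent.*

The difficulty in the reduction is that the clique vertices are scattered, while the output must be continuous. We use the unknown vertices as digits of the height of the curve, and replace each digit slowly by another as the curve advances. The replacements are staggered so that few digits move at once. The height then nearly determines its digits, and little signal is lost in passing from the hypergraph to the images.

Table 1 records two cases. For $\tau=0$, the two thresholds differ exactly when $\beta>0$ and $\zeta>1-2\beta$, which includes every rare curve. In the setting of Theorem 3, $S(1)$ is polynomially small for every $r$. Under Conjecture 1, no polynomial-time test is then consistent for any fixed $r$, however large.

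Table 1. *Critical value of $a$ under* (5) *when $\nu=N^{-a}$ with $a>0$. Detection is possible below it and impossible above it*

| | All tests | Polynomial time, under Conjecture 1 |
|---|---|---|
| $\tau=0$ | $\max\{1-2\beta,\ \min(1-\beta,\zeta)\}$ | $(1-2\beta)_+$ |
| $\mu=0$ | $\min[1-\beta,\ \max\{\zeta,(1+\zeta)/2-\beta\}]$ | $(1/2-\beta)_+$ |

*Remark* 1. Outside Theorem 3, we have not determined the logarithmic factors. The hypergraph order used for Theorem 4 grows as $\delta$ decreases, and we do not know whether the planted clique conjecture for ordinary graphs would suffice.

## Appendix

### Proof of Theorem 1

Under $H_0$, the event $i^{1/2}-(Np_{(i)})^{1/2}>x>0$ requires $i^{1/2}>x$. It also requires that at least $i$ of $N$ uniform variables fall below $p=(i^{1/2}-x)^2/N$. The Kullback–Leibler divergence dominates the squared Hellinger distance, so Chernoff's inequality bounds this probability by $e^{-x^2}$. There are at most $m^23^k$ pieces of length $k$. The Type I error is therefore at most
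$$\sum_{k\ge1}2Nm^23^ke^{-2k-3\lambda}\le2/(N^2m).$$

Under $H_1$, take $\mu\ge0$ by symmetry. Let $J$ be a piece of the true curve of length $k\le L$. For a level $z$, put $p=\bar\Phi(z)$ and $\tilde p=\mathrm{pr}(X_{J,i}>z)$, and let $Q$ count the looks with $X_{J,i}>z$. Then $U^+(J)\ge Q^{1/2}-(Np)^{1/2}$ when $Q\ge1$, and
$$E\{Q^{1/2}-(N\tilde p)^{1/2}\}^2\le\mathrm{var}(Q)/(N\tilde p)\le1.$$
It suffices to find $k$ and $z$ such that

$$
\tilde p>p,\qquad \frac{N(\tilde p-p)^2}{\tilde p\,(k+\lambda)}\to\infty. \tag{A1}
$$

For $x,y\in[0,1]$ we have $2-(2-x)(1+y)^{-1/2}\ge(x+y)/2$. Hence, for $z=2$ and $k\nu\le1$,

$$
\tilde p-p\ge c\pi(k^{1/2}\mu+k\tau^2)\ge c\pi k\nu. \tag{A2}
$$

We argue along subsequences. If $N\pi^2\mu^2/\lambda\to\infty$, the first inequality in (A2) with $k=1$ gives (A1). Otherwise we may assume that
$$N\pi\nu/\lambda\to\infty,\qquad \nu\{L+\pi(NL)^{1/2}\}/\lambda\to\infty.$$

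If $L\nu\ge5\lambda$, take $k=\lceil4\lambda/\nu\rceil\le L$ and $z=2\lambda^{1/2}$. A carrier has amplitude at least $\mu+\tau\ge\nu^{1/2}$ with probability at least $\bar\Phi(1)$. Thus $\tilde p\ge\pi\bar\Phi(1)/2$, while $p\le N^{-2}=o(\pi)$. The ratio in (A1) is at least $cN\pi\nu/\lambda\to\infty$.

If $L\nu<5\lambda$, then $N\pi^2\nu^2L/\lambda^2\to\infty$. Take $z=2$ and $k=\min(L,\lfloor1/\nu\rfloor)\ge L/(10\lambda)$. By (A2) and $k+\lambda\le2k\lambda$, the ratio is at least $cN\pi^2\nu^2k/\lambda\to\infty$. ∎

### An unpredictable curve

The following is a simple version of the constructions of Benjamini et al. (1998) and Häggström & Mossel (1998), which Arias-Castro et al. (2008) used for a single look.

**Lemma A1.** *For $m\ge6$ there are a prior on $\Gamma$ and a number $1\le\kappa\le C\log^2m$ such that the number $R$ of pixels shared by two independent draws satisfies*
$$Ee^{xR}\le1+4\kappa x\quad\{0\le x\le1/(4\kappa)\},\qquad ER^d/d!\le(4\kappa)^d\quad(d\ge1).$$

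*Proof.* Let $j_0=\lfloor\log_2m\rfloor+1$, let the $\xi_{j,l}$ be independent and uniform on $[-1,1]$, and set
$$\gamma(t)=\Big\lfloor \frac m2+\frac1{3j_0}\sum_{u=1}^t\sum_{j=0}^{j_0-1}\xi_{j,\lceil u/2^j\rceil}\Big\rfloor .$$
Then $\gamma\in\Gamma$. For $0\le t'<t$, the interval $(t',t]$ contains a dyadic block of length $2^j>(t-t')/4$. The variable attached to that block does not affect $\gamma(1),\ldots,\gamma(t')$. Conditioning on all the other variables gives
$$\mathrm{pr}\{\gamma(t)=y\mid\gamma(1),\ldots,\gamma(t')\}\le6j_0/(t-t').$$

Put $\kappa=6j_0(1+\log m)$. Fixing the second curve and summing over increasing $d$-tuples of meeting times gives $E\binom Rd\le\kappa^d$. For $x\le1/(4\kappa)$,
$$Ee^{xR}=\sum_{d\ge0}E\binom Rd(e^x-1)^d\le(1-2\kappa x)^{-1}\le1+4\kappa x.$$
Taking $x=1/(4\kappa)$ gives the moment bound. ∎

### Proof of Theorem 2

Let $A'$ be an independent copy of $A$, and let $W=\sum_iA_iA_i'$. Then $EW=N\pi^2\mu^2$ and $E|A_iA_i'|^j\le\pi^2j!(2e\nu)^j$. Bernstein's inequality (Boucheron et al., 2013, Ch. 2) yields
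$$(E|W|^d)^{1/d}\le N\pi^2\mu^2+C\nu\{d+\pi(Nd)^{1/2}\}.$$
The event $\mathcal E=\{\|A\|^2\le2N\pi\nu\}$ has probability at least $1-3/(N\pi)$ by Chebyshev's inequality. Let $\tilde E$ denote expectation after conditioning each amplitude vector on this event. Then $|W|\le2N\pi\nu$, so $\tilde E|W|^d\le\{CS(d)\}^d$ for all $d\ge1$.

Let $\Lambda$ be the likelihood ratio of the conditioned mixture alternative. Let $\Lambda^{\le D}$ be its orthogonal projection, under $H_0$, onto polynomials of degree at most $D$. In an additive standard Gaussian model, the squared norm of the degree-$d$ Hermite component of the likelihood ratio is the $d$th moment of the inner product of two independent signals, divided by $d!$ (Kunisky et al., 2019). Here that inner product is $WR$, with $W$ and $R$ independent. Hence

$$
E_0(\Lambda^{\le D}-1)^2=\sum_{d=1}^D\tilde E(W^d)\,E(R^d)/d!. \tag{A3}
$$

By Lemma A1, the $d$th term is at most $\{C\kappa S(d)\}^d$. For $d>m$ we use $R^d/d!\le(em/d)^d$ instead. Since $S(k)/k$ is nonincreasing, the term is then at most $\{CS(m)\}^d$. As $S$ is nondecreasing, (A3) tends to zero whenever $\kappa S\{\min(D,m)\}\to0$.

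For (a), take $D=\infty$. The conditioned mixture approaches $H_0$ in total variation. So does the original mixture, because $\mathrm{pr}(\mathcal E)\to1$.

For (b), the Cauchy–Schwarz inequality gives $|\tilde Ef-E_0f|=o\{(\mathrm{var}_0f)^{1/2}\}$ and
$$|\tilde Ef-E_1f|\le\{\mathrm{var}_1(f)\,\mathrm{pr}(\mathcal E^c)/\mathrm{pr}(\mathcal E)\}^{1/2}.$$
Adding these proves the claim. This use of conditioning follows Bandeira et al. (2022). ∎

### Proof of Proposition 1

Let $F$ be the density of $m^{1/2}A+Z$ relative to that of $Z$. For a fixed curve, the likelihood ratio of the data is $F(X_\gamma)$, where $X_\gamma=(X_{\gamma,1},\ldots,X_{\gamma,N})$. Choose $M$ with $\mathcal K+1=o(M)$ and $M=o(m/\log^2m)$, and put $\tilde F=F1_{\{F\le e^M\}}$. Since $E\{F(Z)\log_+F(Z)\}\le\mathcal K+1$, Markov's inequality gives $E\tilde F(Z)\to1$.

Gaussian hypercontractivity (Nelson, 1973) states that $E\{f(Z)f(Z')\}\le\|f\|_{1+\varrho}^2$ when $Z$ and $Z'$ are jointly normal standard vectors with cross-covariance $\varrho I_N$ and $0\le\varrho\le1$. Under $H_0$, the vectors $X_\gamma$ and $X_{\gamma'}$ are such a pair, with $\varrho=R/m$. Since $E\tilde F(Z)^{1+\varrho}\le e^{M\varrho}$,
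$$E_0\{\tilde F(X_\gamma)\tilde F(X_{\gamma'})\}\le e^{2MR/m}.$$

Let $\tilde\Lambda$ be the average of $\tilde F(X_\gamma)$ over the prior. Lemma A1 gives $E_0\tilde\Lambda^2\le1+8\kappa M/m\to1$, and $E_0\tilde\Lambda\to1$. Thus $\tilde\Lambda\to1$ in mean square. The mixture likelihood ratio is at least $\tilde\Lambda$ and has mean one, so it tends to one in mean. The mixture therefore approaches $H_0$ in total variation. ∎

### Proof of Theorem 3

Take $\mu>0$ by symmetry. Put $n=N^{1-\zeta}\sim N/m$, $\beta'=\beta/(1-\zeta)\in(1/2,1)$, $r'=r/(1-\zeta)$ and $\sigma^2=1+\tau_0^2$. For $u\ge0$ define
$$a(u)=\beta'+(u^{1/2}-r'^{1/2})^2/\sigma^2,\qquad b(u)=\min\{1,(1+u)/2\},$$
and $\psi(u)=\max\{a(u),2a(u)-u\}$. Then $\psi(u)-1$ has the sign of $a(u)-b(u)$.

For $u\ge2\beta'-1$ let $G(u)=u^{1/2}-\sigma\{b(u)-\beta'\}^{1/2}$. This function increases for $u>1$. For $u<1$ its derivative has the sign of $(1-\tau_0^2)u-(4\beta'-2)$. It is therefore minimized at
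$$u^*=\min\{1,(4\beta'-2)/(1-\tau_0^2)_+\}>2\beta'-1,$$
and substitution gives $G(u^*)_+^2=\rho(\beta',\tau_0)$.

Suppose that $r>r^*$. Then $u=\max(u^*,r')$ satisfies $a(u)<b(u)$, so $\psi(u)<1$. Take $k=m$ and $z=(2u\log n)^{1/2}$ in (A1). We have $p=n^{-u+o(1)}$, and a carrier exceeds $z$ with probability $n^{\beta'-a(u)+o(1)}$. Moreover $a(u)-\beta'<u$, since otherwise $\psi(u)\ge2\beta'>1$. Hence $\tilde p-p=n^{-a(u)+o(1)}$, and the ratio in (A1) is $n^{1-\psi(u)+o(1)}\to\infty$.

Suppose that $r<r^*$. Then $a(u)>b(u)$ for all $u\ge0$, so $\psi_0=\min_u\psi(u)>1$. Let $g$ be the density of $N(m^{1/2}\mu,\sigma^2)$ divided by $\phi$. For $x\ge0$ we have $g(-x)\le g(x)\le e^{x^2/2}$. The function $(1+v)\log(1+v)-v$ is at most $v^2$ for $v\ge-1$, and at most $v\log(1+v)$ for $v\ge0$. Taking $v=\pi(g-1)$ gives
$$\mathcal K/N\le\pi^2+2\int_0^\infty\min\{\pi g,(\pi g)^2\}(1+x^2)\phi(x)\,dx.$$

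At $x=(2u\log n)^{1/2}$ the integrand is at most $C(1+x^2)n^{-\psi(u)}$. Beyond a large fixed $u$, the integral is $O(n^{-2})$ by the normal tail bound. Thus $\mathcal K/N\le n^{-\min(2\beta',\psi_0)+o(1)}$. It follows that $\mathcal K/m$ is polynomially small, and Proposition 1 applies. ∎

### Encoding a clique as a curve

Fix an integer $\ell\ge2$ and put
$$p=\ell^2,\qquad\eta=1/(p+2),\qquad w=\lfloor m^{1/p}\rfloor,\qquad b=\lfloor w^{1-\eta}\rfloor.$$
Take $pb+\ell$ parts, each with vertices numbered $0,\ldots,w-1$. For a choice $v$ of one vertex from each part, let $z_v$ be the vector, indexed by sets of $p+\ell$ vertices, that indicates the sets consisting only of chosen vertices. Matrix norms are operator norms.

**Lemma A2.** *For large $m$ there is a matrix $B$, computable in time polynomial in $m$, with $\|B\|^2\le3^pw^{3\ell+3}$, such that for every $v$ the vector $Bz_v$ is the indicator image of a curve $\gamma_v\in\Gamma$.*

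*Proof.* Index $pb$ of the parts by $(j,a)$, where $0\le j<p$ and $a$ is taken modulo $b$. The other $\ell$ parts are padding. Number the image columns $t=0,\ldots,m-1$, and write $t=\sum_lt_lb^l$ in base $b$.

Say that level $j$ is *moving* at $t$ if
$$t_{j+3}=0,\qquad t_{j+4}=\cdots=t_{j+\ell+2}=1.$$
These times form one run of length $b^{j+3}$ in each period of length $b^{j+\ell+3}$. If $j<j'<j+\ell$, levels $j$ and $j'$ impose different values on $t_{j'+3}$. Hence at most $p/\ell=\ell$ levels move at any time.

Let $n_j(t)$ count the runs of level $j$ that end before $t$. Let $u_j(t)=(t\bmod b^{j+3})/b^{j+3}$ if level $j$ is moving, and $u_j(t)=0$ otherwise. Define
$$y_j(t)=\{1-u_j(t)\}\,v\{j,n_j(t)\}+u_j(t)\,v\{j,n_j(t)+1\},$$
$$\gamma_v(t)=1+\Big\lfloor\sum_{j<p}w^jy_j(t)\Big\rfloor.$$
Then $1\le\gamma_v(t)\le w^p\le m$. In one step the sum changes by at most $\sum_{j<p}w^{j+1}/b^{j+3}$. This is at most $2p/w\le1$ for large $m$, because $\eta(j+3)\le1$. Thus $\gamma_v\in\Gamma$.

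Let $\mathcal P(t)$ consist of the parts $\{j,n_j(t)\}$ for all $j$, the parts $\{j,n_j(t)+1\}$ for the moving $j$, and the first few padding parts, so that it has exactly $p+\ell$ members. The height $\gamma_v(t)$ is a function $f_t$ of the vertices chosen in $\mathcal P(t)$.

Give $B$ the entry one in row $(t,y)$ and column $e$ if the set $e$ has one vertex in each part of $\mathcal P(t)$ and $f_t(e)=y$. All other entries are zero. For each $t$, exactly one set with a vertex in each part of $\mathcal P(t)$ consists of chosen vertices. Therefore $Bz_v$ is the indicator of $\gamma_v$.

To bound a row sum, fix the vertices in the padding parts and the moving levels. There are at most $2\ell$ of these. The height then determines the remaining vertices, by uniqueness of base-$w$ expansions. Each row sum is thus at most $w^{2\ell}$.

To bound a column sum, note that $e$ determines $\mathcal P(t)$. Since $n_j(t)-\lfloor t/b^{j+\ell+3}\rfloor\in\{0,1\}$, this leaves at most three values for each digit $t_{j+\ell+3}$ with $0\le j<p$. All higher digits vanish, because $m<(w+1)^p\le b^{p+2}$ for large $m$. Each column sum is thus at most $3^pb^{\ell+3}$.

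Finally, $\|B\|^2$ is at most the product of the largest row sum and the largest column sum. ∎

### Proof of Theorem 4

The first assertion follows from Theorem 1. For the second, we transform a hypergraph into $N$ images. Choose $\ell$ so large that $p>\zeta$ and

$$
2\eta+\zeta(3\ell+5)/p<\delta. \tag{A4}
$$

Put
$$n=1+N\pi^2,\qquad q=\lfloor\beta p/\zeta\rfloor,\qquad q'=\lfloor(1/2-\beta)_+p/\zeta\rfloor,\qquad\xi=wN^\eta\log N.$$
Since $w\le N^{\zeta/p}$ and $w\sim N^{\zeta/p}$,

$$
w^q\le\pi^{-1}\le Cw^{q+1},\qquad w^{q'}\le n^{1/2}\le Cw^{q'+1},\qquad(w/b)^{\max(q,q')}\le CN^\eta. \tag{A5}
$$

The hypergraph has order $s=p+\ell+q+q'$. Its parts are those of Lemma A2, together with $q+q'$ further groups of $b$ parts each. The number of parts is $h=(p+q+q')b+\ell\le w^{1-\eta/2}$ for large $w$. In the planted model we condition on the clique throughout.

*Gaussian entries.* We use the device of Ma & Wu (2015) and Brennan et al. (2018). Let $\theta=1/\log N$, and let $\phi_1$ be the density of $N(\theta,1)$ conditioned to be at most $1/(2\theta)$. For large $N$ we have $\phi_1\le2\phi$, so $\phi_0=2\phi-\phi_1$ is a density. For each set of $s$ vertices, draw independently from $\phi_1$ if it is a hyperedge and from $\phi_0$ otherwise. Rejection sampling does this in polynomial time, with failure probability $o(1)$.

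Sets not contained in the clique receive exactly standard normal values. Sets within it receive values whose law is within $\exp(-c\log^2N)$ of $N(\theta,1)$ in total variation. There are polynomially many sets, so at total variation cost $o(1)$ we may treat the latter values as exactly $N(\theta,1)$.

*Amplitudes.* A first label $\omega$ consists of one vertex from each of the first $q$ groups. A second label $\omega'$ consists of one vertex from each of the other $q'$ groups. A label is planted if all its vertices are in the clique; an empty label is planted. Exactly a fraction $w^{-q}$ of the first labels are planted. Exactly $K=b^{q'}$ of the $K_0=(bw)^{q'}$ second labels are planted.

Independently for each look $i$, draw a uniform first label $\omega_i$ with probability $\pi w^q\le1$, and otherwise give the look no label. Draw independent $g_{i\omega'}\sim N(\mu/K,\tau^2/K)$, and define a matrix $H$ by
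$$H_{i,(\omega,\omega')}=1_{\{\omega_i=\omega\}}\,g_{i\omega'}.$$
None of this requires knowledge of the clique. If $u$ indicates the pairs of planted labels, then
$$(Hu)_i=1_{\{\omega_i\text{ is planted}\}}\sum_{\omega'\text{ planted}}g_{i\omega'}.$$
These variables are independent and have exactly the law (3).

*The norm of $H$.* The number $n_\omega$ of looks with label $\omega$ is binomial with mean $N\pi/b^q\le CnwN^\eta$, by (A5). Chernoff's inequality and a union bound give $\max_\omega n_\omega\le n\xi$ with probability tending to one.

After its zero rows are removed and the others reordered, $H$ is block diagonal, with one $n_\omega\times K_0$ block for each $\omega$. A standard Gaussian $a\times a'$ matrix has norm exceeding $a^{1/2}+a'^{1/2}+x$ with probability at most $e^{-x^2/2}$ (Davidson & Szarek, 2001). Taking $x=\log N$ shows that, with probability tending to one,
$$\|H\|^2\le2\mu^2n\xi K_0/K^2+6\tau^2(n\xi+K_0+\log^2N)/K.$$
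For large $N$, (A5) gives $K_0/K^2\le\xi$, $K_0/K\le n^{1/2}$ and $K\ge n^{1/2}/\xi$. Also $N\pi\ge(1+\pi N^{1/2})/2$, so that $S(1)\ge(\mu^2n+\tau^2n^{1/2})/2$. Therefore
$$\|H\|^2\le C\xi^2(\mu^2n+\tau^2n^{1/2})\le C\xi^2S(1).$$

*The images.* Let $Y$ be the vector of Gaussian entries at the sets $\omega\cup\omega'\cup e$, where $e$ ranges over the columns of $B$. These sets are distinct, so $Y$ has identity covariance. Its mean is zero in the null model. In the planted model its mean is $\theta\,u\otimes z_v$, where $v$ lists the clique vertices in the parts of Lemma A2.

Put $M=\theta^{-1}H\otimes B$. By Lemma A2 and (A4), with probability tending to one,
$$\|M\|^2\le N^{-\delta+2\eta+\zeta(3\ell+5)/p+o(1)}<1.$$
If $\|M\|<1$, output $X=MY+Z'$, where $Z'\sim N(0,I-MM^{\mathrm T})$ is drawn independently of $Y$. Otherwise output pure noise.

Given $H$ with $\|M\|<1$, the output is normal with identity covariance. Its mean is zero in the null model and $(Hu)\otimes(Bz_v)$ in the planted model. Up to total variation $o(1)$, uniformly in the clique, $X$ therefore follows $H_0$ in the first case and (2)–(3) with $\gamma=\gamma_v$ in the second.

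The transformation takes time polynomial in $N$, and $N$ is polynomial in $w$. Since $p>\zeta$, every large integer $w$ arises from some $N$. A consistent polynomial-time test for curves would thus contradict Conjecture 1 with $\epsilon=\eta/2$. ∎
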